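# Symmetry, Truth, and the Game of Science with a Quantum Emitter

Claude

*Autonomous unpublished manuscript*

### Abstract

In K. Kelly's game of science, a scientist watches a device that emits finitely many particles and tries to converge to the true answer to a question about them. Convergence alone does not constrain her conduct at any given stage, since every lapse can be repaired later. This paper studies the game when the particles are finite-dimensional quantum systems and every state with a definite answer is possible. The main theorem concerns questions that ignore the order of arrival. Each solvable question of that kind determines a compact symmetry group that *every* solution must respect. On a subspace containing all but an exponentially small fraction of the dimensions, the question asks only about the particles' total charge under that group. Conversely, every charge question is solvable. It is also shown that two solvable questions with commuting observables can have a conjunction on which no method has a positive guaranteed chance of success. For solvable questions whose answers fix the particle count, the efficient solutions are still exactly the Ockham solutions.

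## 0.1 Introduction

Scientists prefer simple theories, and they avoid treating symmetrical possibilities differently. Why should such habits help them find the truth? The most satisfying reply would be that anyone who lacks them fails to find it. Kelly (2005, §0.3) considers that reply and rejects it, because rival biases converge to the truth as well. He argues instead that Ockham's razor minimizes reversals of opinion on the way, and he obtains respect for symmetry as a special case (§0.15). His running example is a machine that emits finitely many particles, green or blue, at unpredictable times.

Those particles behave like marbles. If they are quantum systems, then a conjecture that depends on them is the record of a measurement. Nature's power to force conjectures becomes a power to force measurements, and a measurement can destroy evidence that is needed later. Convergence is then a severe requirement.

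This essay works out what it requires. Throughout, each particle has a finite-dimensional state space, only finitely many particles appear, and nature may choose any joint state for which the question has a definite answer. The scientist has unlimited quantum memory and computing power.

The main result (propositions 3 and 4) classifies the solvable questions that ignore the order in which the particles arrive. No group acting on the particles' states is assumed. Nonetheless, solvability produces one, and on the *regular* states, which account for all but an exponentially small fraction of the dimensions, the question turns out to concern total charge under that group. A scientist whose conjectures are sensitive to the group's transformations loses her guarantee of finding the truth, whatever she does afterward (proposition 5). So in this setting a form of respect for symmetry is necessary for convergence itself.

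## 0.2 Why Convergence Has Seemed Too Weak

The argument from reversals of opinion has been developed for deterministic methods (Schulte 1999, Kelly 2005) and for random ones (Kelly and Mayo-Wilson 2010). The underlying account of solvability is topological, both for propositional information (Baltag, Gierasimczuk and Smets 2016) and for statistical samples (Genin and Kelly 2017, Boeken et al. 2026).

In all of these models, consulting the data leaves them intact. That has two consequences. First, a scientist can say whatever she likes for a finite time and then hand the data to a convergent method. Second, two convergent methods can run side by side, so the conjunction of two solvable questions is solvable. One can upset these consequences by handicapping the learner, for example by limiting her memory (cf. Jain et al. 1999). Below, both fail for a learner who may do anything that quantum theory allows.

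## 0.3 What Is Known on the Quantum Side

It is familiar that recording a particle's path destroys interference (e.g., Englert 1996), and that conservation laws and missing reference frames restrict measurement (Araki and Yanase 1960; Bartlett, Rudolph and Spekkens 2007). It is also known that total spin and its generalizations can be tracked while particles arrive. That fact underlies Biane's (1991) random walks on the dual of $SU(n)$ and the streaming algorithms of Blume-Kohout, Croke and Gottesman (2009) and Cervero-Martín and Mančinska (2023). Marvian and Spekkens (2014) and Grinko et al. (2025) describe measurements and sequential processes that possess a given symmetry. Hiroka, Hsieh and Shirakawa (2026) study the round complexity of a different quantum induction task.

The results on symmetry start with a group and ask what can be measured. The theorem below starts with learnability and recovers the group. Its closest mathematical relatives are the reconstruction theorems of Takesaki and Tatsuuma (1971) and Doplicher and Roberts (1989), whose hypotheses already include an algebra or category with the structure needed to represent a group. A solvable question need not come from a group on all states, as an example will show, so the theorem must also locate the exceptions. The proof borrows the device of turning commutation relations into a polynomial ideal (Faddeev, Reshetikhin and Takhtajan 1990).

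## 0.4 Peeking at the First Particle

Write $g$ and $b$ for the green and blue states of a particle. Suppose that the machine will emit a lone green particle, a lone blue particle, or a pair in one of the states

$$\frac{g\otimes b+b\otimes g}{\sqrt2},\qquad \frac{g\otimes b-b\otimes g}{\sqrt2}.$$

You are to say which. If a bell rang when the machine was finished, one measurement would settle the matter.

There is no bell. A particle arrives, and you store it carefully, since it may be half of a pair. Time passes. If no partner is coming, you must eventually announce its color, or you will never reach the truth. So you look, and you publish "green". Then the second particle arrives. Both pair states have now been reduced to $g\otimes b$, and nothing you do can tell them apart.

Kelly's inductive demon, who personifies nature's choice of timing, has played his usual trick of waiting until you commit yourself. With marbles the trick costs you a retraction. Here it costs you the answer. Had you been asked only for the colors, or only for the total spin, you would have been safe. It remains to say which questions are safe in general.

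## 0.5 The Quantum Game of Science

Let $V=\mathbb C^d$, with $d\ge2$, be the state space of one particle, and let $V_n=V^{\otimes n}$, with $V_0=\mathbb C$. An operator $X$ on $V_n$ also acts on $V_m$, for $m\ge n$, as $X\otimes1$.

A *question* $\mathcal Q$ consists of a countable set of *answers* and, for each $n$, mutually orthogonal projections $P_n^A$ on $V_n$, indexed by the answers and summing to $1$. Some of them may be zero. The question is *order-blind* if each $P_n^A$ commutes with the permutations of the $n$ particles.

A *world* consists of a finite set $T$ of positive integers, called the *schedule*, and a unit vector $\psi\in V_{|T|}$ such that $P^A_{|T|}\psi=\psi$ for some $A$. That $A$ is the true answer. The $i$th particle arrives at the $i$th stage in $T$.

At each stage the scientist sees whether a particle has arrived, operates as she pleases on everything in her laboratory, and publishes an answer or a question mark. Only the resulting probabilities matter. A *history* $e$ specifies a stage $s$ and the arrivals through $s$. Let $|e|$ be the number of arrivals. A *method* assigns to each $e$ and each output sequence $\sigma$ of length $s$ a positive operator $E_e(\sigma)$ on $V_{|e|}$. The operator at stage $0$ is $1$, and

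$$\sum_a E_{e'}(\sigma*a)=E_e(\sigma)$$

whenever $e'$ extends $e$ by one stage. Here $*$ is concatenation. The chance of $\sigma$ in state $\psi$ is $\langle\psi,E_e(\sigma)\psi\rangle$. Summing $E_e(\sigma)$ over a set of output sequences gives the *effect* of that event along $e$. Every quantum procedure has such a description, and the methods constructed below use only projective measurements and coin flips.

The *reliability* of a method is the infimum, over worlds, of the chance that its outputs stabilize to the true answer. A *solution* is a method with reliability one.

The obvious method measures the projections $P^A_n$ on the $n$ particles received so far and publishes the result. Call it the *tally method*. The following criterion adapts the standard fact that jointly measurable sharp observables commute. All proofs are in the Appendix.

**Proposition 1 (Solvability)** *The following are equivalent:*

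1. *the question has a solution;*
2. *it has methods with reliability arbitrarily close to one;*
3. *$P_n^A$ commutes with $P_m^B$, for all $n\le m$ and all answers $A,B$;*
4. *the tally method is a solution.*

## 0.6 Charges

By a *symmetry group* I mean a closed subgroup $H$ of the unitary group $U(V)$ that contains the unitary scalars. An element $h$ acts on $n$ particles as $h^{\otimes n}$. A *charge* is an irreducible representation $\pi$ of $H$ that occurs in some $V_n$. Because $H$ contains the scalars, $\pi$ determines $n$. Let $C_n^\pi$ project onto the sum of the copies of $\pi$ in $V_n$.

A *charge question* for $H$ is one in which each $P_n^A$ is a sum of projections $C_n^\pi$. The *full* charge question has the charges themselves as its answers.

For the group of scalars, the full charge question is Kelly's counting problem. For the diagonal matrices with $d=2$, it asks how many particles there are of each color. Call that the *color question*. For $U(2)$, it asks for the count and the total spin. Call that the *spin question*. The next observation is essentially the known streaming property mentioned in §0.3.

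**Proposition 2** *Every charge question is order-blind and solvable.*

The converse is false. Let $d=2$, and choose three unit vectors $u_1,u_2,u_3$, no two parallel, whose three overlaps $|\langle u_i,u_j\rangle|$ are distinct. Ask whether the state lies in the span $Y_n$ of the vectors $u_i^{\otimes n}$. Since $Y_m\subseteq Y_n\otimes V_{m-n}$, proposition 1 shows that the question is solvable. But it is not a charge question. The tensor cubes of four pairwise non-parallel vectors are linearly independent, so a unitary whose tensor cube preserves $Y_3$ must permute the three lines. It preserves overlaps, so it fixes each line and is a scalar. And the question asks for more than the count.

Such examples abound, since every projective variety yields a nested family of this kind (cf. Shalit and Solel 2009). However, the answer is "yes" only on a tiny part of the state space. That turns out to be the general pattern.

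## 0.7 Solvable Questions = Charge Questions, on Regular States

A *singlet* is a group of $d$ particles in the totally antisymmetric unit vector $\omega\in V_d$. A state in $V_m$ is *$r$-regular* if it is a superposition of states containing at least $r$ singlets. That is, it lies in the span $W_m^r$ of the vectors obtained by permuting the factors of vectors $\psi\otimes\omega^{\otimes r}$.

For fixed $r$, the regular states soon take up nearly the whole space. Suppose that the particles are prepared independently with an invertible density matrix $\rho$. Each of $\lfloor m/d\rfloor$ disjoint groups of $d$ particles is found to be a singlet with chance $\det\rho>0$, independently of the rest. The weight of the orthogonal complement of $W_m^r$ is at most the chance of fewer than $r$ successes, which decays exponentially in $m$. The case $\rho=1/d$ bounds the complement's share of the dimensions.

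Two questions *agree on $r$-regular states* if their corresponding projections coincide on $W_m^r$ for every $m$.

Now fix a solvable question. Call $h\in U(V)$ *invisible* if, for every solution and every world, applying $h$ to all the particles leaves the probability law of the solution's outputs unchanged. Let $G$ be the set of invisible transformations. Nothing in the definition suggests that $G$ has anything to do with what the question asks.

**Proposition 3 (Symmetry Theorem)** *Let $\mathcal Q$ be order-blind and solvable. Then $G$ is a symmetry group, and there is an $r$ such that $\mathcal Q$ agrees on $r$-regular states with a charge question for $G$.*

One group and one $r$ serve for all particle numbers at once.

The theorem yields exact equivalences. Say that a question is *singlet-proof* if adding a singlet never confuses its answers: whenever $\psi,\varphi\in V_n$ have different answers, no answer has positive probability in both $\psi\otimes\omega$ and $\varphi\otimes\omega$.

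**Proposition 4 (Charge Equivalence Theorem)** *For an order-blind question, the following are equivalent:*

1. *for some $r$, some method converges to the truth with chance one in every world whose state is $r$-regular;*
2. *for some $r$, the question agrees on $r$-regular states with a charge question.*

*An order-blind, singlet-proof question is solvable if and only if it is a charge question.*

For green and blue particles, one can list the possibilities. Symmetry groups correspond to the closed subgroups of $U(2)/U(1)\cong SO(3)$. Up to a change of basis, these are the cyclic groups, the dihedral groups, $SO(2)$, $O(2)$, the three rotation groups of the Platonic solids, and $SO(3)$ itself. On sufficiently regular states, the charges of these groups exhaust what can be learned about such particles without regard to their order.

## 0.8 Respect for Symmetry as a Condition of Convergence

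Suppose that a solvable, order-blind question asks for more than the count on $r$-regular states, for every $r$. Then proposition 3 implies that $G$ contains a non-scalar transformation. So learning the answer requires permanent indifference to some physical difference between states. The next result identifies that difference for full charge questions and shows that attending to it always has a price.

**Proposition 5 (Necessity of Respect for Symmetry)**

1. *For the full charge question of a symmetry group $H$, the invisible transformations are exactly the elements of $H$.*
2. *For each solvable question and each $n$, there is $c_n>0$ with the following property. Suppose that, along a history with $n$ arrivals and in some state, an invisible transformation changes the chance of an event concerning a method's outputs by $\delta$. Then the method's reliability is at most $1-c_n\delta^2$.*

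The bound holds no matter what the method does later. For example, a scientist who is to be sure of learning the total spin must never publish anything that depends on whether the first particle was green or blue. More evidence will not undo the lapse.

Kelly's symmetry principle forbids a choice between symmetrical *answers*, on pain of extra retractions. The present principle forbids different treatment of symmetrical *states*, on pain of never finding the truth. Each asks the method to share a symmetry of its problem.

## 0.9 Two Good Questions Make a Bad One

For any fixed number of particles, color counts and total spin are commuting observables. Their conjunction is therefore a legitimate question, and a scientist with a bell could answer it perfectly. Without the bell, each question is still solvable separately.

**Proposition 6 (Failure of Conjunction)** *Let $d=2$. Every method has reliability zero on the conjunction of the color question and the spin question. More precisely, fix $K$ and restrict attention to worlds whose particle count is one of $L,2L,\dots,KL$. As $L\to\infty$, the supremum of the attainable reliabilities tends to $1/K$.*

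The value $1/K$ is attained by guessing the count and measuring once. So for large $L$, even the gentlest measurements leave the scientist essentially one attempt. The number of pauses available to the demon, which classically governs retractions, here governs the chance of being right.

## 0.10 Ockham Again

Kelly's efficiency theorem survives wherever there are solutions to compare. Suppose that the question *fixes the count*: for each answer $A$ there is exactly one $n$, written $|A|$, with $P_n^A\ne0$.

A finite sequence of answers *occurs from history $e$ on* if its entries are output, in order, at stages no earlier than that of $e$. A method *can produce* the sequence from $e$ on if that has positive chance in some world whose schedule extends $e$. Following Kelly, call a solution *efficient* if, for every $e$, whatever it can produce from $e$ on can be produced from $e$ on by every solution. A sequence is *demonic* at $e$ if, for every solution, there are worlds extending $e$ in which it occurs from $e$ on with chance arbitrarily close to one.

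A solution is *Ockham* if it says only what would be true were nothing more to arrive. Precisely, at each history, and in each world with no further arrivals, its current output is almost surely either the true answer or a question mark.

**Proposition 7 (Ockham Equivalence)** *For a solvable question that fixes the count, the efficient solutions are exactly the Ockham solutions, and the tally method is one of them. For a full charge question, $(\pi_1,\dots,\pi_k)$ is demonic at $e$ if and only if $|e|\le|\pi_1|\le\dots\le|\pi_k|$ and each $\pi_{i+1}$ occurs in $\pi_i\otimes V_{|\pi_{i+1}|-|\pi_i|}$.*

Thus the group supplies the simplicity order as well. For the color question, it is Kelly's order on pairs of counts. For $U(d)$, it is inclusion of Young diagrams.

## 0.11 Conclusion: What the Demon Leaves Standing

When evidence can be consulted freely, convergence is too weak to explain how science proceeds in the short run. When the emitter is quantum, convergence determines a great deal. It restricts order-blind questions, on regular states, to questions about charge, and it obliges every solution to respect the corresponding group.

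Some limits should be kept in view. Ockham's razor proper is still justified only by efficiency, since a blind guess disturbs nothing. The classification assumes that nature may choose any state with a definite answer, or any regular one, and stronger background knowledge can make other questions solvable. Finally, I have not classified the questions that admit some fixed reliability below one.

## 0.12 Bibliography

- Araki, H. and Yanase, M. (1960) "Measurement of Quantum Mechanical Operators", *Physical Review* 120: 622-626.
- Baltag, A., Gierasimczuk, N. and Smets, S. (2016) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", arXiv:1606.07518.
- Bartlett, S., Rudolph, T. and Spekkens, R. (2007) "Reference Frames, Superselection Rules, and Quantum Information", *Reviews of Modern Physics* 79: 555-609.
- Biane, P. (1991) "Quantum Random Walk on the Dual of SU(n)", *Probability Theory and Related Fields* 89: 117-129.
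- Blume-Kohout, R., Croke, S. and Gottesman, D. (2009) "Streaming Universal Distortion-Free Entanglement Concentration", arXiv:0910.5952.
- Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. (2026) "Topological Criteria for Hypothesis Testing with Finite-Precision Measurements", arXiv:2601.13946.
- Cervero-Martín, E. and Mančinska, L. (2023) "Weak Schur Sampling with Logarithmic Quantum Memory", arXiv:2309.11947.
- Doplicher, S. and Roberts, J. (1989) "A New Duality Theory for Compact Groups", *Inventiones Mathematicae* 98: 157-218.
- Englert, B.-G. (1996) "Fringe Visibility and Which-Way Information: An Inequality", *Physical Review Letters* 77: 2154-2157.
- Faddeev, L., Reshetikhin, N. and Takhtajan, L. (1990) "Quantization of Lie Groups and Lie Algebras", *Leningrad Mathematical Journal* 1: 193-225.
- Genin, K. and Kelly, K. (2017) "The Topology of Statistical Verifiability", arXiv:1707.09378.
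- Grinko, D., Yoshida, S., Murao, M. and Ozols, M. (2025) "Sequential Quantum Processes with Group Symmetries", arXiv:2510.07100.
- Hiroka, T., Hsieh, M.-H. and Shirakawa, Y. (2026) "Universal Inductive Inference of Quantum States", arXiv:2609.36912.
- Jain, S., Osherson, D., Royer, J. and Sharma, A. (1999) *Systems That Learn*. Cambridge: M.I.T. Press.
- Kelly, K. (2005) "Simplicity, Truth, and the Unending Game of Science", manuscript dated December 12, Carnegie Mellon University.
- Kelly, K. and Mayo-Wilson, C. (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679-712.
- Marvian, I. and Spekkens, R. (2014) "A Generalization of Schur-Weyl Duality with Applications in Quantum Estimation", arXiv:1112.0638.
- Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1-31.
- Shalit, O. and Solel, B. (2009) "Subproduct Systems", arXiv:0901.1422.
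- Takesaki, M. and Tatsuuma, N. (1971) "Duality and Subgroups", *Annals of Mathematics* 93: 344-364.
- Tomamichel, M., Fehr, S., Kaniewski, J. and Wehner, S. (2013) "A Monogamy-of-Entanglement Game with Applications to Device-Independent Quantum Cryptography", *New Journal of Physics* 15: 103002.
- Waterhouse, W. (1979) *Introduction to Affine Group Schemes*. New York: Springer.

## 0.13 Appendix: Proofs

Besides Hilbert's basis theorem and Nullstellensatz, the following standard facts are used.

**(F1)** The operators on $V_m$ that commute with all permutations are the linear combinations of operators $x^{\otimes m}$, with $x\in\mathrm{End}(V)$.

**(F2)** For a symmetry group $H$, the span of $\{h^{\otimes m}:h\in H\}$ is a $*$-algebra whose center is spanned by the projections $C_m^\pi$.

**(F3)** (Cartier's theorem; Waterhouse 1979, §11.4.) Let $\mathfrak a$ be an ideal in the coordinate ring $\mathbb C[x_{ij},1/\det]$ of $GL_d$. Suppose that, for every commutative $\mathbb C$-algebra $B$, the matrices in $GL_d(B)$ on which $\mathfrak a$ vanishes form a subgroup. Then $\mathfrak a$ is radical.

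**Lemma 1.** *Let a method have reliability greater than $1-\epsilon$. Fix $m$ and $A$, and put $P=P_m^A$ and $\eta=\sqrt{\epsilon d^m}$.*

*(a) Some effect $F$ along a history with $m$ arrivals satisfies $\|F-P\|\le2\eta$.*

*(b) Every effect $E$ along a history $e$ with $|e|\le m$ satisfies $\|[E,P]\|\le2\eta$.*

*Proof.* Given $e$, extend it to a schedule with exactly $m$ arrivals. Choose an orthonormal basis of $V_m$ whose members have definite answers. At a sufficiently late stage, the chance of not outputting the true answer is below $\epsilon$ for each basis vector. Let $F$ be the effect of outputting $A$ at that stage. Then

$$\mathrm{tr}\,P(1-F)+\mathrm{tr}\,(1-P)F\le\eta^2 .$$

Hence $\|(1-F)^{1/2}P\|\le\eta$ and $\|F^{1/2}(1-P)\|\le\eta$. Since $F-P=F(1-P)-(1-F)P$, claim (a) follows.

Split the event with effect $E$ according to whether the late output is $A$. That gives $E=E'+E''$, with $0\le E'\le F$ and $0\le E''\le1-F$. Therefore

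$$\|(1-P)EP\|\le\|(E')^{1/2}(1-P)\|+\|(E'')^{1/2}P\|\le2\eta .$$

Since $E$ is self-adjoint, the left side equals $\|[E,P]\|$. ⊣

**Proof of proposition 1.** Clearly (4) implies (1) and (1) implies (2).

Assume (2), and take a method with reliability greater than $1-\epsilon$. Approximate $P_n^A$ by an effect, using lemma 1(a), and apply lemma 1(b) to that effect. The result is $\|[P_n^A,P_m^B]\|\le6\sqrt{\epsilon d^m}$. Letting $\epsilon\to0$ gives (3).

Assume (3), and consider a world with $m$ particles and answer $B$. Every projection applied by the tally method commutes with $P_m^B$, so the state remains in the range of $P_m^B$. From the last arrival on, the output is $B$. ⊣

**Proof of proposition 2.** By (F2), $C_m^{\pi'}$ is a combination of operators $h^{\otimes m}$. So it commutes with every operator that commutes with all of those. Permutations are such operators, and so is $C_n^\pi\otimes1$ for $n\le m$. Apply proposition 1. ⊣

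For a solvable question, define the *harmless* operators on $n$ particles by

$$\mathcal N_n=\{X\in\mathrm{End}(V_n): [X,P_m^A]=0\text{ for all }m\ge n\text{ and all }A\}.$$

This is a unital $*$-algebra. By proposition 1 it contains each $P_n^A$.

**Lemma 2.** *For a solvable question, $h\in U(V)$ is invisible if and only if $h^{\otimes n}$ commutes with $\mathcal N_n$ for all $n$. In particular, $G$ is a symmetry group.*

*Proof.* By lemma 1(b), every effect of a solution along a history with $n$ arrivals belongs to $\mathcal N_n$. That proves sufficiency.

Conversely, let $n\ge1$ and let $X\in\mathcal N_n$ be a projection. Consider the method that does nothing before stage $n$. If $n$ particles have arrived by stage $n$, it measures $X$ and signals the result by publishing either a fixed answer or a question mark. From stage $n+1$ on, it follows the tally method. In every world, each projection it applies commutes with that of the true answer, so it is a solution. It has $X$ as an effect.

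Now let $h$ be invisible and write $u=h^{\otimes n}$. Projections span $\mathcal N_n$. So for every $X\in\mathcal N_n$, the operator $D=u^*Xu-X$ has expectation zero in every state with a definite answer. That is, $P_n^ADP_n^A=0$ for all $A$. Taking $X=P_n^A$ shows that $u$ preserves the range of $P_n^A$ and hence commutes with $P_n^A$. For arbitrary $X\in\mathcal N_n$, it follows that $D$ commutes with all the $P_n^A$. Thus $D=0$. ⊣

Next, let $\mathcal Q$ be order-blind and fix $r$. For $m=k+rd$, define the isometry $\iota:V_k\to V_m$ by $\iota\psi=\psi\otimes\omega^{\otimes r}$. Since $x^{\otimes d}\omega=\det(x)\,\omega$,

$$x^{\otimes m}\iota=\det(x)^r\,\iota\, x^{\otimes k}.\tag{1}$$

By (F1), one may write $P_m^A=\sum_i c_i\,x_i^{\otimes m}$. Then

$$P_m^A\,\iota=\iota\,\widetilde P_k^A,\qquad\text{where}\quad \widetilde P_k^A=\iota^*P_m^A\iota=\sum_i c_i\det(x_i)^r x_i^{\otimes k}.\tag{2}$$

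It follows that the $\widetilde P_k^A$ are mutually orthogonal projections that sum to $1$ and commute with permutations. They define an order-blind question $\mathcal Q^{(r)}$, which asks $\mathcal Q$ after adding $r$ singlets. Note that $(\mathcal Q^{(r)})^{(r')}=\mathcal Q^{(r+r')}$.

**Lemma 3.** *If $\mathcal Q^{(r)}$ is a charge question for $H$, then $\mathcal Q$ agrees on $r$-regular states with a charge question for $H$.*

*Proof.* By (1), $\iota$ carries states of charge $\pi$ to states of charge $\pi\otimes\det^r$. Assign to the latter charge the answer that $\mathcal Q^{(r)}$ assigns to $\pi$, and assign arbitrary answers to all remaining charges. The projections $R_m^A$ of the resulting charge question satisfy $R_m^A\iota=\iota\widetilde P_k^A=P_m^A\iota$. Both $R_m^A$ and $P_m^A$ commute with permutations, so they coincide on $W_m^r$. ⊣

**Proof of proposition 3.** By lemmas 2 and 3, it suffices to show that *$\mathcal Q^{(r)}$ is a charge question for $G$, for some $r$.*

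*Step 1: an ideal of commutation relations.* Let $R$ be the ring of complex polynomials in the entries of a $d\times d$ matrix $x$. For $X\in\mathrm{End}(V_n)$, put

$$f_X(x)=\mathrm{tr}(Xx^{\otimes n}).$$

Every homogeneous polynomial of degree $n$ has this form, and $f_Xf_Y=f_{X\otimes Y}$. Let $I$ be the ideal generated by all $f_{[X,N]}$, where $n\ge0$, $X\in\mathrm{End}(V_n)$ and $N\in\mathcal N_n$.

Since $f_{[X,N]}(x)=\mathrm{tr}(X[N,x^{\otimes n}])$, the ideal $I$ vanishes at a matrix $x$ just in case each $x^{\otimes n}$ commutes with $\mathcal N_n$. That holds for matrices over any commutative $\mathbb C$-algebra, and the invertible matrices with this property form a group. By (F3), the ideal $I\,R[1/\det]$ is radical. Let $Z\subseteq GL(V)$ be its zero set. By lemma 2, $G=Z\cap U(V)$.

*Step 2: a polynomial that vanishes on $G$ vanishes on $Z$.* Let $x\in Z$ have polar decomposition $x=up$, with $p=(x^*x)^{1/2}$. Each $\mathcal N_n$ is closed under adjoints, so $x^*x\in Z$. For complex $z$, the operator $(p^z)^{\otimes n}$ is a function of $(x^*x)^{\otimes n}$, so $p^z\in Z$. Hence $u\in G$, and $up^z\in G$ whenever $z$ is imaginary.

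If $f$ vanishes on $G$, then the entire function $z\mapsto f(up^z)$ vanishes on the imaginary axis. So it vanishes at $z=1$.

*Step 3: the choice of $r$.* Let $J\subseteq R$ be the ideal of polynomials vanishing on $G$. By steps 1 and 2 and the Nullstellensatz, each $f\in J$ lies in $I\,R[1/\det]$. Thus some power of $\det$ multiplies $f$ into $I$. Since $J$ is finitely generated, there is a single $r$ with

$$\det{}^r\cdot J\subseteq I.\tag{3}$$

*Step 4: the question annihilates $I$.* Fix $k$ and $A$, put $m=k+rd$, and write $P=P_m^A=\sum_ic_ix_i^{\otimes m}$. For homogeneous $f$ of degree $m$, define $\Lambda(f)=\sum_ic_if(x_i)$. Then $\Lambda(f_X)=\mathrm{tr}(XP)$.

The degree $m$ part of $I$ is spanned by the polynomials

$$f_{[X,N]}\,f_Y=f_{[X\otimes Y,\;N\otimes1]},$$

where $n\le m$, $N\in\mathcal N_n$, $X\in\mathrm{End}(V_n)$ and $Y\in\mathrm{End}(V_{m-n})$. On such a polynomial, $\Lambda$ takes the value

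$$\mathrm{tr}\big((X\otimes Y)\,[N\otimes1,P]\big),$$

which is zero because $N$ is harmless.

*Step 5: conclusion.* Let $\mathcal S$ be the span of $\{h^{\otimes k}:h\in G\}$. Suppose that $X\in\mathrm{End}(V_k)$ satisfies $\mathrm{tr}(XS)=0$ for every $S\in\mathcal S$. Then $f_X\in J$, so $\det^rf_X\in I$ by (3). By (2) and step 4,

$$\mathrm{tr}(X\widetilde P_k^A)=\Lambda(\det{}^rf_X)=0.$$

The trace pairing is non-degenerate, so $\widetilde P_k^A\in\mathcal S$.

Furthermore, $P\in\mathcal N_m$, so $P$ commutes with $h^{\otimes m}$ for each $h\in G$. By (1) and (2), $\widetilde P_k^A$ commutes with $h^{\otimes k}$. It is therefore a central projection of $\mathcal S$. By (F2), it is a sum of charge projections for $G$. ⊣

**Proof of proposition 4.** If (2) holds, the tally method for the charge question witnesses (1).

Suppose that a method witnesses (1) for $r$. A scientist facing $\mathcal Q^{(r)}$ can prepare $r$ singlets, feed them to a simulation of that method, and then feed it the particles she receives. If $\psi$ has answer $A$ in $\mathcal Q^{(r)}$, then $\omega^{\otimes r}\otimes\psi$ is $r$-regular and has answer $A$ in $\mathcal Q$, by equation (2) and order-blindness. So $\mathcal Q^{(r)}$ is solvable. By the italicized claim in the preceding proof, some $\mathcal Q^{(r+r')}$ is a charge question. Apply lemma 3.

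Finally, suppose that $\mathcal Q$ is singlet-proof. Each projection of $\mathcal Q^{(1)}$ on $V_n$ annihilates the ranges of all but at most one of the $P_n^A$. Hence each $P_n^A$ is a sum of projections of $\mathcal Q^{(1)}$. The passage from $\mathcal Q$ to $\mathcal Q^{(1)}$ is linear, so by iteration each $P_n^A$ is a sum of projections of $\mathcal Q^{(r)}$, for any $r$. If $\mathcal Q$ is solvable, some $\mathcal Q^{(r)}$ is a charge question, and then so is $\mathcal Q$. The converse is proposition 2. ⊣

**Proof of proposition 5.** *Part 1.* I first show that $\mathcal N_n$ is the commutant of $H$ on $V_n$. The commutant is harmless, by (F2).

Conversely, let $X\in\mathcal N_n$ and $h\in H$. Let $\nu$ be the distribution of $uhu^{-1}$ for Haar-random $u\in H$. The operator $\int y^{\otimes m}\,d\nu(y)$ is central in the algebra of (F2), so it commutes with $X$ when $m\ge n$. Thus

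$$\int[X,y^{\otimes n}]\otimes y^{\otimes(m-n)}\,d\nu(y)=0\qquad(m\ge n).$$

Every monomial in the entries of $y$ is an entry of some tensor power of $y$. Hence $\int[X,y^{\otimes n}]f(y)\,d\nu(y)=0$ for every polynomial $f$.

On the support of $\nu$, one has $y^*=\mathrm{adj}(y)/\det h$. So the complex conjugate of any entry of $[X,y^{\otimes n}]$ agrees there with a polynomial. Taking that polynomial as $f$ shows that the entry vanishes on the support, which contains $h$. Thus $X$ commutes with $h^{\otimes n}$.

By lemma 2, $H\subseteq G$, and the two groups have the same commutant on each $V_n$. Haar averaging of $h^{\otimes n}X(h^*)^{\otimes n}$ is the Hilbert-Schmidt projection onto that commutant. So the two Haar measures give the same integral to every product of $n$ entries of $h$ with $n$ conjugated entries. By the Stone-Weierstrass theorem, such products span a dense set of continuous functions on $U(V)/U(1)$. The images of $G$ and $H$ in that quotient therefore have the same Haar measure and are equal. Both groups contain the scalars, so $G=H$.

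*Part 2.* Since $\mathrm{End}(V_n)$ is finite-dimensional, finitely many of the defining conditions already cut out $\mathcal N_n$. So there are constants $M\ge n$ and $C>0$ such that, for all $X\in\mathrm{End}(V_n)$,

$$\mathrm{dist}(X,\mathcal N_n)\le C\max_{n\le m\le M}\ \max_A\|[X,P_m^A]\|.$$

Let $E$ be the effect of the event and let $h$ be the transformation. If the reliability exceeds $1-\epsilon$, then lemmas 2 and 1(b) give

$$\delta\le\|(h^*)^{\otimes n}Eh^{\otimes n}-E\|\le2\,\mathrm{dist}(E,\mathcal N_n)\le4C\sqrt{\epsilon d^M}.$$

Take $c_n=1/(16C^2d^M)$. ⊣

For the next two proofs, $d=2$ and $P_n^a$ denotes a projection of the conjoined question. An answer specifies the count, the total spin $j$, and the number $\mu$ equal to half the excess of green over blue. Let $\tau$ be the trace divided by the dimension. It is unchanged when $X$ is replaced by $X\otimes1$.

**Lemma 4.** *For each $\delta>0$ and all sufficiently large $n$ and $n'$, there is a projection $\Gamma$ on $V_{n+n'}$ such that $\tau(1-\Gamma)\le\delta^2$ and $\|P_n^aP_{n+n'}^b\Gamma\|\le\delta$ for all answers $a,b$.*

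*Proof.* Decompose $V_n$ and $V_{n'}$ orthogonally into irreducible $SU(2)$-spaces. That splits $V_{n+n'}$ into blocks $D_j\otimes D_{j'}$, where $\dim D_j=2j+1$. Each block is invariant under all the $P_n^a$ and $P^b_{n+n'}$.

A block contains one copy of $D_J$ for each $J=|j-j'|,\dots,j+j'$. So it has an orthonormal basis of vectors $v_{JM}$, with total spin $J$ and total half-excess $M$. Within the block, each $P^b_{n+n'}$ is zero or projects onto a single basis vector.

For a basis vector $v$, let $p_v(\mu)$ be the probability that the first $n$ particles have half-excess $\mu$, and put $\kappa(v)=\sum_\mu p_v(\mu)^2$. Let $\Gamma$ project onto the span of the basis vectors with $\kappa(v)\le\delta^4$. For these vectors, $\|P_n^av\|\le\kappa(v)^{1/4}\le\delta$. That gives the norm bound, block by block. By Markov's inequality, it remains to show that the average of $\kappa$ over all basis vectors tends to zero as $n,n'\to\infty$.

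Let $R_\phi=\mathrm{diag}(e^{i\phi},e^{-i\phi})$. For $u\in SU(2)$, write $u\otimes1$ for its action on the first factor of a block. Then

$$\kappa(v)=\frac1\pi\int_0^\pi|\langle v,(R_\phi\otimes1)v\rangle|^2\,d\phi .$$

Let $\Pi$ project onto $D_J$ in the block, and define

$$F(u)=\frac{\|\Pi(u\otimes1)\Pi\|_{HS}^2}{2J+1}\in[0,1].$$

The operator $R_\phi\otimes1$ preserves $M$, so its compression to $D_J$ is diagonal. Hence the average of $\kappa(v_{JM})$ over $M$ is $\frac1\pi\int_0^\pi F(R_\phi)\,d\phi$.

Since $\Pi$ commutes with the joint action of $SU(2)$, the function $F$ is invariant under conjugation. By Schur's lemma applied to each factor, the Haar average of $(u\otimes1)\Pi(u\otimes1)^*$ is a scalar $\gamma$. Taking traces,

$$\gamma=\frac{2J+1}{(2j+1)(2j'+1)}\le\frac1{2j+1}+\frac1{2j'+1}.$$

Thus the Haar integral of $F$ is $\gamma$. By Weyl's integration formula, $\frac2\pi\int_0^\pi F(R_\phi)\sin^2\phi\,d\phi=\gamma$. So for $0<\theta<\pi/2$,

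$$\frac1\pi\int_0^\pi F(R_\phi)\,d\phi\le\frac{2\theta}\pi+\frac{\gamma}{2\sin^2\theta}.$$

The average of $\kappa$ over a block therefore tends to zero as $\min(j,j')\to\infty$.

Finally, fix a bound $B$. The share of the dimensions of $V_n$ with $j\le B$ is at most the share with $|\mu|\le B$. The latter is the chance that $n$ fair coin flips yield within $B$ of $n/2$ heads, which tends to zero. The same holds for $n'$. ⊣

**Proof of proposition 6.** The method that chooses $k\le K$ uniformly, measures once when $kL$ particles have arrived, and repeats the result forever has reliability $1/K$ on the restricted worlds.

The upper bound uses nearly orthogonal success events, in the manner of Tomamichel et al. (2013). Fix $\delta>0$ and let $L$ be so large that lemma 4 applies to all $n,n'\ge L$. Let a method have reliability $p$ on the restricted worlds.

The demon releases $L$ particles and waits for a stage at which, for each member of a fixed orthonormal basis with definite answers, the output is correct with chance at least $p-\delta$. Such a stage exists because no more particles need come. He then releases $L$ more and waits in the same way, for $K$ rounds in all.

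Let $E(a)$ be the effect of producing the outputs $a=(a_1,\dots,a_K)$ at the $K$ chosen stages. Then $\sum_aE(a)=1$. Put $u_k(a)=P_{kL}^{a_k}$, which is taken to be zero if $a_k$ is a question mark. The effect of the $k$th output acts only on the first $kL$ particles, so

$$p_k:=\sum_a\tau\big(E(a)u_k(a)\big)\ge p-\delta .$$

On bounded, operator-valued functions of $a$, define the positive semidefinite form

$$(X,Y)=\sum_a\tau\big(E(a)X(a)^*Y(a)\big),$$

with seminorm $|X|$. Then $|1|=1$, $\ |XY|\le\sup_a\|X(a)\|\,|Y|$, and $(1,u_k)=|u_k|^2=p_k$.

For $k<l$, take $\Gamma$ from lemma 4, with $n=kL$ and $n'=(l-k)L$. Since $|1-\Gamma|^2=\tau(1-\Gamma)$,

$$|(u_k,u_l)|=|(1,u_ku_l)|\le|u_ku_l\Gamma|+|u_ku_l(1-\Gamma)|\le2\delta .$$

Put $S=\sum_kp_k=(1,\sum_ku_k)$. By the Cauchy-Schwarz inequality,

$$S^2\le\Big|\sum_ku_k\Big|^2\le S+2\delta K^2.$$

So $S\le1+K\sqrt{2\delta}$, and hence $p\le1/K+\delta+\sqrt{2\delta}$. That proves the limit. Unrestricted reliability is at most restricted reliability, for every $K$ and $L$, so it is zero. ⊣

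**Proof of proposition 7.** Write $P^A$ for $P^A_{|A|}$. These projections commute, by proposition 1. Call $(A_1,\dots,A_k)$ a *chain at $e$* if $|e|\le|A_1|\le\dots\le|A_k|$ and $P^{A_1}\cdots P^{A_k}\ne0$.

*Every chain is demonic.* Choose a unit vector $\psi\in V_{|A_k|}$ in the range of the product. Its reduced state on the first $|A_i|$ particles is a finite mixture of states with answer $A_i$. Given a solution, extend $e$ by releasing particles until $|A_1|$ have arrived. If no more came, the solution would converge to $A_1$, so the demon can wait for a stage at which it outputs $A_1$ with chance above $1-\epsilon/k$. Repeat for $A_2,\dots,A_k$. In the world with state $\psi$ and the resulting schedule, the whole sequence occurs with chance above $1-\epsilon$.

*Ockham solutions produce only chains.* The Ockham condition says that the effect of currently outputting $A$, along a history with $n$ arrivals, has expectation zero on the range of $P_n^B$ for each $B\ne A$. Equivalently, that effect is at most $P_n^A$. Suppose that $A_1,\dots,A_k$ are output with positive chance at specified stages from $e$ on. Then the count at the $i$th of these stages is $|A_i|$. The joint effect is non-zero and is at most each $P^{A_i}$, so its range lies in all of their ranges. The sequence is therefore a chain.

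The tally method is Ockham, by the proof of proposition 1. It follows that the demonic sequences are exactly the chains, and that a solution is efficient just in case it produces only chains. In particular, Ockham solutions are efficient.

*Efficient solutions are Ockham.* Suppose that an efficient solution outputs $A$ at $e$ with positive chance, in a world with answer $B$ and no further arrivals. It almost surely outputs $B$ later, so $(A,B)$ is a chain at $e$. Then $|e|\le|A|\le|B|=|e|$ and $P^AP^B\ne0$, so $A=B$.

Finally, consider a full charge question. If $(\pi_1,\dots,\pi_i)$ is a chain, the range of its product is a non-zero sum of copies of $\pi_i$. The chain therefore extends by $\pi_{i+1}$ just in case $|\pi_{i+1}|\ge|\pi_i|$ and $\pi_{i+1}$ occurs in $\pi_i\otimes V_{|\pi_{i+1}|-|\pi_i|}$. ⊣
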